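# A Gaussian Comparison Theorem for the Topology of Training Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the sublevel sets of two smooth Gaussian landscapes. Suppose that they have equal variances and equal gradient covariances at each point, and that one is everywhere more correlated than the other. We prove that the more correlated landscape has the larger expected Betti numbers, in every degree and for every mean function. The comparison takes the form of strong Morse inequalities. On a closed manifold, these inequalities characterize our hypotheses, and the top degree gives Slepian's inequality. The result applies to Gordon's pair of processes for Gaussian mixture data. For nonconvex least squares, it bounds the error in Gordon's inequality by the expected number of superfluous components of a sublevel set. It also shows that the Nazarov–Sodin constant is monotone in the normalized covariance kernel.

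## 1 Introduction

The difficulty of training a nonconvex model depends on the shape of the region where its loss is small: how many components it has, and how many holes. These quantities, the Betti numbers of a sublevel set, are hard to analyze because they are not local. The Kac–Rice formula counts critical points and gives the Euler characteristic, but it does not tell whether a saddle joins two basins or closes a loop within one. The Gaussian comparison theorems of Slepian and Gordon [2, 3] are global, but they only tell whether a sublevel set is empty or is the whole space.

Panahi [1, Theorem 4] recently obtained a comparison theorem of a different kind. It concerns centered Gaussian vector fields $\phi,\psi$ that satisfy the *matching conditions*
$$
\mathbb E[\phi\phi^T]=\mathbb E[\psi\psi^T],\qquad 
\mathbb E\Big[\frac{\partial\phi}{\partial\xi}A\phi\Big]=\mathbb E\Big[\frac{\partial\psi}{\partial\xi}A\psi\Big]\tag{1}
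$$
at each point $\xi$, for a suitable class of matrices $A$. If $\sqrt t\,\phi+\sqrt{1-t}\,\psi+\rho_0$ has a unique, nondegenerate zero for every $t$, then the zeros of $\phi+\rho_0$ and $\psi+\rho_0$ have the same law. Uniqueness is automatic for a sequential algorithm, but it fails for the gradient of a rugged landscape. We therefore ask: *what do the matching conditions compare when there are many zeros?* Our answer has four parts.

1. Together with Slepian's condition, the matching conditions order all expected Betti numbers of the sublevel sets (Theorem 1). No stationarity, convexity or asymptotic regime is assumed. We also prove a converse.
2. For general vector fields, we determine exactly when one has more zeros on average than another for every drift $\rho_0$ (Theorem 2).
3. The density of nodal components of a stationary field is monotone in its normalized kernel (Corollary 1). In particular, the Gaussian kernel minimizes this density among its scale mixtures.
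4. For least-squares classification with nonconvex constraints and penalties, Gordon's auxiliary loss gives a lower bound on every expected Betti number (Theorem 3). As a result, connectedness of sublevel sets can replace convexity as the reason that Gordon's inequality is tight.

## 2 Problem formulation

### 2.1 Landscapes

Let $M$ be a compact smooth manifold of dimension $d\ge1$, possibly with boundary. A *smooth Gaussian process* is a centered Gaussian process with $C^\infty$ paths. By Fernique's theorem, its $C^r$ norms on compact sets have all moments, so derivatives commute with expectations.

Fix a coefficient field for homology. For a smooth $f:M\to\mathbb R$, define
$$
\beta_k(f,s):=\dim H_k(\{f\le s\}),\qquad \chi_k(f,s):=\sum_{i=0}^k(-1)^{k-i}\beta_i(f,s).
$$
Thus $\beta_0$ counts components, and $\beta_k=\chi_k+\chi_{k-1}$ with $\chi_{-1}=0$. For $k\ge d$, the number $(-1)^k\chi_k$ is the Euler characteristic.

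The *strata* of $M$ are its interior and its boundary. A *stationary point* of $f$ is a critical point of its restriction to a stratum, and $\mathcal C(f)$ is the set of these points. A level $s\notin f(\mathcal C(f))$ is *regular*. At a regular level, the Betti numbers are finite and do not change under $C^1$-small perturbations of $f$. For a random $f$, the theorems of Sard and Fubini show that almost every level is almost surely regular. We may therefore ignore nonregular levels.

### 2.2 Data Model

We use the Gaussian mixture model of [1], conditioned on its latent variables $\zeta_1,\dots,\zeta_m$. The data matrix $X\in\mathbb R^{n\times m}$ has independent columns $x_i\sim\mathcal N(\hat x(\zeta_i),R(\zeta_i))$. We write $X=\hat X+\tilde X$ with $\hat X=\mathbb EX$, and $y$ for the vector of labels. A model $\theta\in\mathbb R^n$ and a dual vector $\omega\in\mathbb R^m$ interact through a Lagrangian $\theta^T\tilde X\omega+\mu(\theta,\omega)$, where $\mu$ is smooth and deterministic. The entries of $\omega$ with $\zeta_i=\zeta$ form the vector $\omega_\zeta$.

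## 3 Main Result

### 3.1 Matched Processes

For smooth Gaussian processes $F,G$ on $M$, put
$$
K(x,x'):=\mathbb E[F(x)F(x')]-\mathbb E[G(x)G(x')].
$$
We consider two conditions.

* **(M)** At every $x$, the variances of $F(x)$ and $G(x)$ agree, and so do the covariances of $\nabla F(x)$ and $\nabla G(x)$.
* **(S)** $K(x,x')\ge0$ for all $x,x'$.

In a chart, the second half of (M) is equivalent to (1) for $\phi=\nabla F$, $\psi=\nabla G$ and all $A$. Indeed, with $g_{ij}=\mathbb E[\partial_iF\,\partial_jF]$, we have $2\mathbb E[\partial_a\partial_iF\,\partial_jF]=\partial_ag_{ij}+\partial_ig_{aj}-\partial_jg_{ai}$.

Our main example is the static counterpart of the original and alternative processes of [1]. It is due to Gordon [3] for one mixture component and appears in [5] for several. Let $a_\zeta=\|R^{1/2}(\zeta)\theta\|$ and $b_\zeta=\|\omega_\zeta\|$, and set
$$
F=\theta^T\tilde X\omega+\sum_\zeta\Gamma_\zeta a_\zeta b_\zeta,\qquad 
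G=\sum_\zeta\big(b_\zeta\,g_\zeta^TR^{1/2}(\zeta)\theta+a_\zeta\,h_\zeta^T\omega_\zeta\big).\tag{2}
$$
Here the scalars $\Gamma_\zeta$ and the vectors $g_\zeta,h_\zeta$ are standard Gaussian, independent of each other and of $X$. Then
$$
K=\sum_\zeta\big(a_\zeta a'_\zeta-\theta^TR(\zeta)\theta'\big)\big(b_\zeta b'_\zeta-\omega_\zeta^T\omega'_\zeta\big).
$$
On any compact submanifold where the $a_\zeta,b_\zeta$ are positive, each factor is smooth, nonnegative and zero on the diagonal. Hence $K\ge0$ and $K$ vanishes to fourth order there, which gives (S) and (M).

### 3.2 Main Theorem

**Theorem 1.** *Let $F,G$ be smooth Gaussian processes on $M$.*

*(a) Assume (M) and (S), and let $\mu$ be any smooth function. For almost every $s$, the expected Betti numbers are finite and*
$$
\mathbb E\,\chi_k(F+\mu,s)\ \ge\ \mathbb E\,\chi_k(G+\mu,s)\qquad\text{for all }k\ge0.\tag{3}
$$
*Consequently, the expected Euler characteristics agree, and*
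$$
\mathbb E\,\beta_k(F+\mu,s)\ \ge\ \mathbb E\,\beta_k(G+\mu,s)\qquad\text{for all }k\ge0.\tag{4}
$$
*If $(F(x),\nabla F(x))$ is nondegenerate at every $x$, these statements hold for every $s$.*

*(b) Let $M$ be connected and without boundary, and take coefficients in $\mathbb Z_2$. If (3) holds for every smooth $\mu$ and almost every $s$, then (M) and (S) hold.*

Part (a) is proved in Section 5 and part (b) in Appendix A. In the setting of (b), $\beta_d(f,s)$ is the indicator of $\max f\le s$, so the case $k=d$ of (4) is Slepian's inequality. The case $k=0$ says that the *more* correlated landscape has *more* components.

For example, on the circle take
$$
F=\tfrac{\sqrt3}2\Gamma+\tfrac12(g_1\cos2x+g_2\sin2x),\qquad G=g_1\cos x+g_2\sin x,
$$
so that $K=\frac12(1-\cos(x-x'))^2$. The set $\{G\le0\}$ is one arc. The set $\{F\le0\}$ is empty, two arcs, or the whole circle, with probabilities $\frac14,\frac12,\frac14$. Thus $(\mathbb E\beta_0,\mathbb E\beta_1)$ is $(\frac54,\frac14)$ for $F$ and $(1,0)$ for $G$. The example also shows that (4) cannot be upgraded to stochastic domination.

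### 3.3 Zeros without Uniqueness

A general vector field has no sublevel sets, but its zeros can still be counted. Let $Z_B(\rho)$ be the number of zeros of $\rho$ in $B$.

**Theorem 2.** *Let $\phi,\psi$ be smooth Gaussian processes from an open subset of $\mathbb R^N$ to $\mathbb R^N$, with invertible covariance at each point. The following are equivalent.*

*(i) $\mathbb EZ_B(\phi+\rho_0)\ge\mathbb EZ_B(\psi+\rho_0)$ for every smooth $\rho_0$ and every Borel set $B$.*

*(ii) At every point, (1) holds for all matrices $A$, and*
$$
\mathbb E\Big(u^T\frac{\partial\phi}{\partial\xi}v\Big)^2\ge\mathbb E\Big(u^T\frac{\partial\psi}{\partial\xi}v\Big)^2\qquad\text{for all }u,v\in\mathbb R^N.\tag{5}
$$

The proof is in Appendix B. Suppose that (ii) holds, and that almost surely $\phi+\rho_0$ has at most one zero and $\psi+\rho_0$ has at least one. The two measures in (i) then have total mass one, so they coincide. Hence both zeros are unique and have the same law. This is the conclusion of [1, Theorem 4], with no hypothesis along the interpolation path.

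## 4 Monotonicity in Large Domains

Let $\kappa$ be the kernel of a smooth stationary Gaussian process on $\mathbb R^d$, $d\ge2$, whose spectral measure has no atoms. We normalize it so that $\kappa(0)=1$ and $\nabla^2\kappa(0)=-I$. Let $\mathsf N_\ell$ be the number of components of the zero set contained in the open ball $B_\ell$. Nazarov and Sodin [6] proved that
$$
c(\kappa):=\lim_{\ell\to\infty}\mathbb E\mathsf N_\ell/\operatorname{vol}(B_\ell)
$$
exists. No formula for this constant is known, but we can order its values.

**Corollary 1.** *If two such kernels satisfy $\kappa_1\ge\kappa_2$ pointwise, then $c(\kappa_1)\ge c(\kappa_2)$.*

*Proof.* Let $f$ be either process, restricted to $M=\bar B_\ell$. The level $0$ is almost surely regular. Since $H_1(M)=0$, the Mayer–Vietoris sequence shows that the zero set has $\beta_0(f,0)+\beta_0(-f,0)-1$ components.

The number of components meeting $\partial B_\ell$ is at most the number of nodal domains of $f|_{\partial B_\ell}$, and hence at most its number of critical points. The latter has mean $O(\ell^{d-1})$ by the Kac–Rice formula. Therefore $\mathbb E\mathsf N_\ell=2\mathbb E\beta_0(f,0)+O(\ell^{d-1})$. Now apply (4) at $s=0$, which is allowed because $(f(x),\nabla f(x))$ is standard Gaussian. ∎

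For instance, let $\kappa(x)=\mathbb E\,e^{-V\|x\|^2/2}$, where $V>0$ has mean one and finite moments. Jensen's inequality gives $\kappa(x)\ge e^{-\|x\|^2/2}$. Thus the Bargmann–Fock kernel $e^{-\|x\|^2/2}$ minimizes $c$ over all these mixtures, in every dimension. Similarly, for the rational quadratic kernels $(1+\|x\|^2/(2\alpha))^{-\alpha}$, the constant $c$ is nonincreasing in $\alpha$.

There is an analogue for spherical spin glasses. Let the covariance on the unit sphere be $\sum_jc_j(x^Tx')^j$, a finite sum over even $j$, with $c_j\ge0$, $\sum c_j=1$ and $\sum jc_j=p$ a positive integer. Jensen's inequality gives $\sum c_jq^j\ge|q|^p\ge q^p$. Hence every expected Betti number of the mixed model is at least that of the pure $p$-spin model. This holds in every dimension, at every energy, and in any smooth external potential.

## 5 Proof of Theorem 1(a)

We interpolate between the two processes and write the derivative of $\chi_k$ as a sum over stationary points. Condition (M) cancels the local terms. One nonlocal term remains, and it is monotone in the landscape, so (S) determines its sign. We embed $M$ in some $\mathbb R^N$ and use the induced metric.

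**Lemma 1.** *Under (M) and (S), the function $K(x,\cdot)$ and its derivatives of order at most two vanish at $x$.*

*Proof.* For interior $x$, the point $(x,x)$ minimizes $K$, so $\partial_2K(x,x)=0$. Differentiating this identity in $x$ gives $\partial_2^2K(x,x)=-\partial_1\partial_2K(x,x)$, which is zero by (M). Boundary points follow by continuity. ∎

### 5.1 Stationary Points and Topology

A stationary point is *nondegenerate* if the Hessian along its stratum is invertible. Its *index* is the number of negative eigenvalues of that Hessian. It is *active* if it is nondegenerate and either lies in the interior or has positive inward normal derivative. A function is *generic* if its differential does not vanish on $\partial M$ and its stationary points are nondegenerate, with distinct values.

Let $x$ be active of index $i\ge1$. Let $D$ be the image of a small ball in the negative eigenspace under the exponential map of the stratum. Then $D\setminus\{x\}\subset\{f<f(x)\}$. Hence the class
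$$
[\partial D]\in H_{i-1}(\{f<f(x)\})
$$
does not depend on the small radius. We call $x$ a *death point* if this class is nonzero. This definition does not require $f$ to be generic.

We use three known facts about generic functions.

* **Morse theory** [7, 8]. The homology of $\{f\le s\}$ changes only when $s$ passes the value of an active point. For a point of index $i$, the change is the attachment of an $i$-cell along $\partial D$. A death point lowers $\beta_{i-1}$ by one, and any other active point raises $\beta_i$ by one.
* **Stability** [9]. The barcode of $f$ is a collection of at most $|\mathcal C(f)|$ intervals, each with a degree, such that $\beta_k(f,s)$ counts those of degree $k$ containing $s$. If $\|f-f'\|_\infty\le\eta$, there is a degree-preserving partial matching of the two barcodes. Matched endpoints differ by at most $\eta$, and unmatched intervals have length at most $2\eta$.
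* **Coarse counting** [10, Theorem 1.12]. The number $\mathcal N_\delta(f)$ of intervals longer than $\delta$ satisfies
$$
\mathcal N_\delta(f)\le C_M\big(1+(\|f\|_{C^{2d}}/\delta)^{1/2}\big).\tag{6}
$$
This is the cited bound with Sobolev order $2d$, applied to $f+\|f\|_\infty$ on each component of $M$.

For any smooth $f$ and $x\in\mathcal C(f)$, define
$$
\epsilon_k(x,f):=\begin{cases}(-1)^{k-i}&\text{if $x$ is active of index } i\le k,\\ -1&\text{if $x$ is a death point of index }k+1,\\ 0&\text{otherwise.}\end{cases}
$$
This function is Borel. Indeed, a chain bounding $\partial D$ has compact support, so the condition $[\partial D]=0$ is open among the pairs $(x,f)$ with $x$ active of index $k+1$.

For generic $f$, Morse theory says that $\epsilon_k(x,f)$ is the jump of $\chi_k(f,\cdot)$ at $f(x)$. Fix a continuous, compactly supported $w\ge0$. Then
$$
\Phi(f):=\int w(s)\chi_k(f,s)\,ds=\sum_{x\in\mathcal C(f)}\epsilon_k(x,f)\int_{f(x)}^\infty w(s)\,ds.\tag{7}
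$$

The next lemma is the source of the inequality.

**Lemma 2.** *Suppose that $f\le f'$ on $M$, and that $f$ and $f'$ agree to second order at $x\in\mathcal C(f)$. Then $\epsilon_k(x,f')\le\epsilon_k(x,f)$.*

*Proof.* Activity, the index and the disc $D$ are the same for both functions. So we need only treat an active point of index $k+1$. For a small radius,
$$
\partial D\subset\{f'<f'(x)\}\subset\{f<f(x)\}.
$$
A cycle that does not bound in the larger set cannot bound in the smaller one. Hence a death point of $f$ is a death point of $f'$. ∎

### 5.2 A Linear Perturbation

As in [1], we add independent noise of size $\sigma>0$. Let $U$ be standard Gaussian in $\mathbb R^N$, with density $\varphi$. For a smooth $H$, a point $x$ in a stratum $S$ and a vector $\nu\perp T_xS$, put
$$
u=\nu-\sigma^{-1}\nabla_SH(x),\qquad H^{x,\nu}=H+\sigma\langle u,\cdot\rangle,\qquad 
J(x,\nu,H)=\sigma^{-\dim S}\,\big|\det\nabla_S^2H^{x,\nu}(x)\big|\,\varphi(u).
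$$
The weight $J$ depends on $H$ only through its first two derivatives at $x$, and it does so continuously. It satisfies
$$
J\le C_\sigma(1+\|H\|_{C^2}+\|\nu\|)^d\,e^{-\|\nu\|^2/2}.\tag{8}
$$

**Lemma 3.** *For fixed $H$, the function $f=H+\sigma\langle U,\cdot\rangle$ is almost surely generic. For every bounded Borel $\Lambda$,*
$$
\mathbb E\sum_{x\in\mathcal C(f)}\Lambda(x,f)=\sum_S\int_S\int_{(T_xS)^\perp}\Lambda(x,H^{x,\nu})\,J(x,\nu,H)\,d\nu\,dx.\tag{9}
$$

*Proof.* Consider the map $(x,\nu)\mapsto u$ from the normal bundle of $S$ to $\mathbb R^N$. The preimages of $u$ correspond to the stationary points of $H+\sigma\langle u,\cdot\rangle$ in $S$. Differentiating the stationarity equation shows that the tangential part of $du$ is $-\sigma^{-1}\nabla_S^2H^{x,\nu}(x)\,dx$. On each fiber the map is a translation. Its absolute Jacobian is therefore $J/\varphi(u)$, and (9) is the area formula.

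By Sard's theorem, all stationary points are nondegenerate for almost every $u$. The vectors $u$ for which $df$ vanishes somewhere on $\partial M$ form the smooth image of an $(N-1)$-dimensional manifold, which is a null set. Outside these two null sets, the stationary points are finite in number and locally smooth in $u$. The difference of the values at two of them, $x\ne x'$, has $u$-gradient $\sigma(x-x')\ne0$. So it vanishes only on a null set. ∎

**Lemma 4.** *Let $H_t$, for $t$ in a compact interval, be a finite linear combination of smooth Gaussian processes and fixed smooth functions, with coefficients smooth in $t$. Let $U$ be independent of these, and put $f_t=H_t+\sigma\langle U,\cdot\rangle$. Then, at every $t$,*
$$
\frac d{dt}\mathbb E\Phi(f_t)=-\mathbb E\sum_{x\in\mathcal C(f_t)}\epsilon_k(x,f_t)\,w(f_t(x))\,\dot H_t(x).\tag{10}
$$

*Proof.* Fix $t$ and a sequence $t_j\to t$. Almost surely, $f_t$ and all the $f_{t_j}$ are generic. Near $t$, the stationary points move smoothly, and the value at $x$ has derivative $\dot H_t(x)$. The jumps $\epsilon_k$ stay constant, because the Betti numbers at intermediate regular levels do. By (7), the difference quotients of $\Phi$ converge almost surely to the expression averaged on the right of (10).

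Put $B=\sup_t\|\dot H_t\|_\infty$. By stability, the quotients are bounded in absolute value by
$$
2\|w\|_\infty\,B\,\big(|\mathcal C(f_t)|+|\mathcal C(f_{t_j})|\big).
$$
These bounds converge almost surely. Apply (9) conditionally on the processes, and use (8) with dominated convergence. This shows that the expectations of the bounds converge to the finite expectation of their limit. The generalized dominated convergence theorem now gives (10). ∎

### 5.3 The Interpolation

Take $F,G,U$ independent, and let $H_t=\mu+F\sin t+G\cos t$ for $t\in[0,\pi/2]$. By (9) and (10), the derivative of $\mathbb E\Phi(f_t)$ is the integral over $(x,\nu)$ of
$$
\mathbb E\Big[J(x,\nu,H_t)\;w\big(H_t^{x,\nu}(x)\big)\;\big(-\epsilon_k(x,H_t^{x,\nu})\big)\;Z\Big],\qquad Z:=\dot H_t(x).\tag{11}
$$
Fubini's theorem applies by (8). We claim that (11) is nonnegative.

The variable $Z$ is centered Gaussian, and we may assume that $\operatorname{Var}Z>0$. Its covariance with $H_t(x')$ is $\sin t\cos t\,K(x,x')$. Gaussian regression gives
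$$
H_t=H^\perp+Zc,\qquad c=\frac{\sin t\cos t}{\operatorname{Var}Z}\,K(x,\cdot),
$$
with $H^\perp$ independent of $Z$. The function $c$ is nonnegative by (S). By Lemma 1, it vanishes at $x$ together with its first two derivatives.

Condition on $H^\perp$. Then $u$, $J$ and $H_t^{x,\nu}(x)$ do not depend on $Z$, and
$$
H_t^{x,\nu}=(H^\perp)^{x,\nu}+Zc.
$$
By Lemma 2, $q(Z):=-\epsilon_k(x,H_t^{x,\nu})$ is a bounded nondecreasing function of $Z$. Therefore $\mathbb E[Zq(Z)]=\mathbb E[Z(q(Z)-q(0))]\ge0$, which proves the claim. The derivative in (10) is thus nonnegative at every $t$, and
$$
\mathbb E\Phi(F+\mu+\sigma\langle U,\cdot\rangle)\ \ge\ \mathbb E\Phi(G+\mu+\sigma\langle U,\cdot\rangle).\tag{12}
$$

### 5.4 Elimination of $\sigma$

Let $f$ be $F+\mu$ or $G+\mu$. Put $f^\sigma=f+\sigma\langle U,\cdot\rangle$, and let $\sigma\to0$ along a sequence. At every regular level of $f$, we have $\beta_i(f^\sigma,s)\to\beta_i(f,s)$.

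The norms $\|f^\sigma\|_{C^{2d}}$ are bounded by one integrable variable $Q\ge1$. Fix $\delta\le1$. By (6), the intervals longer than $\delta$ contribute at most $C(Q/\delta)^{1/2}$ to $\beta_i(f^\sigma,s)$ at each level. The remaining intervals have total length at most
$$
\int_0^\delta\mathcal N_\eta(f^\sigma)\,d\eta\le C(Q\delta)^{1/2}.
$$
Hence the functions $\beta_i(f^\sigma,s)$ are uniformly integrable with respect to $\mathbb P\otimes ds$ on bounded ranges of $s$. Their limit is therefore integrable, and (12) holds with $\sigma=0$. Since $w\ge0$ is arbitrary, (3) holds for almost every $s$. Adding consecutive inequalities gives (4). The cases $k=d$ and $k=d+1$ give equality of the expected Euler characteristics.

Finally, suppose that $(F(x),\nabla F(x))$ is nondegenerate. By Lemma 1, so is $(G(x),\nabla G(x))$. Then, almost surely, all stationary points of $f$ are nondegenerate and $df\ne0$ on $\partial M$. By the Kac–Rice formula, the expected number of stationary points with value in a given set defines a finite measure without atoms [11, Chapter 6]. Each stationary point changes a Betti number by at most one. So $s\mapsto\mathbb E\beta_i(f,s)$ is continuous, and (3) extends to every $s$. ∎

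## 6 Example: Classification with the Square Loss

Assume that $R(\zeta)=I$, with arbitrary class means. Let the models range over a compact submanifold $T\subset\mathbb R^n\setminus\{0\}$, possibly with boundary, and let $r$ be a smooth penalty. Neither $T$ nor $r$ needs to be convex. The loss, its perturbation and the alternative loss are
$$
L(\theta)=\|X^T\theta-y\|+r(\theta),\qquad L'(\theta)=L(\theta)+\Gamma\|\theta\|,
$$
$$
\bar L(\theta)=\big\|\,\|\theta\|h+\hat X^T\theta-y\,\big\|+g^T\theta+r(\theta).
$$
Define the *total barrier* $\mathsf B(f)=\int(\beta_0(f,s)-1)_+\,ds$. For generic $f$ on a connected manifold, it is the sum, over the non-global local minima, of the height that must be climbed to reach a lower point.

**Theorem 3.** *Let $m\ge\dim T+2$. For almost every $s$ and all $k$,*
$$
\mathbb E\beta_k(L',s)\ge\mathbb E\beta_k(\bar L,s),\tag{13}
$$
$$
0\le\mathbb P(\min\bar L\le s)-\mathbb P(\min L'\le s)\le\mathbb E(\beta_0(L',s)-1)_+-\mathbb E(\beta_0(\bar L,s)-1)_+.\tag{14}
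$$
*If $\|\theta\|$ is constant on $T$, then the unperturbed loss satisfies*
$$
\mathbb E\min\bar L\ \le\ \mathbb E\min L\ \le\ \mathbb E\min\bar L+\mathbb E\,\mathsf B(L),\qquad \mathbb E\,\mathsf B(\bar L)\le\mathbb E\,\mathsf B(L).\tag{15}
$$

*Proof.* Since the covariances are equal, we may use (2) with a single block. Take $M=T\times S^{m-1}$ and $\mu=\omega^T(\hat X^T\theta-y)+r(\theta)$. Both $F+\mu$ and $G+\mu$ have the form $\omega^Tp(\theta)+c(\theta)$, where $c+\|p\|$ equals $L'$ and $\bar L$, respectively.

In both cases $p(\theta)$ has a bounded density in $\mathbb R^m$, and $m>\dim T$. So $p$ almost surely has no zero [11, Chapter 6]. Lemma 5 in Appendix C then turns (4), in degree $k+m-1$, into (13).

The first inequality in (14) is Gordon's theorem [3, 4]. For the second, substitute
$$
\beta_0(f,s)=\mathbf 1\{\min f\le s\}+(\beta_0(f,s)-1)_+
$$
into (13). If $\|\theta\|$ is constant, then $L'-L$ is a centered random constant. Hence $\mathsf B(L')=\mathsf B(L)$ and $\mathbb E\min L'=\mathbb E\min L$, and integrating (14) in $s$ gives (15). ∎

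Thus Gordon's bound can be loose only when the sublevel sets break apart. Their holes play no role. We illustrate this with a sphere constraint of arbitrary fixed radius, including radii for which relaxing the sphere to a ball changes the optimum.

**Corollary 2.** *Let $\hat X=0$, $r=0$, $y\in\{\pm1\}^m$ and $T=\{\|\theta\|=\varrho\}$. Suppose that $n/m\to\gamma\in(0,1)$. There is $c_0=c_0(\gamma,\varrho)>0$ such that, for large $n$,*
$$
\sup_s\Big|\mathbb P\big(\min L+\varrho\Gamma\le s\big)-\mathbb P\big(\|\varrho h-y\|-\varrho\|g\|\le s\big)\Big|\le e^{-c_0n}.
$$

*Proof.* Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $XX^T$, and let $v_i$ be the corresponding right singular vectors of $X$. Stationary points solve $(XX^T-\lambda I)\theta=Xy$. Almost surely, they correspond to the roots $\lambda$ of
$$
\sum_i\frac{\lambda_i(v_i^Ty)^2}{(\lambda_i-\lambda)^2}=\varrho^2.
$$
There are at most $2n$ roots, so $\beta_0\le2n$.

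At a local minimum, $XX^T-\lambda I$ is positive semidefinite on a hyperplane, so $\lambda\le\lambda_2$. Only one root lies below $\lambda_1$. A disconnected sublevel set therefore forces a root in $(\lambda_1,\lambda_2)$. In that case, for $j=\lceil\eta n\rceil\ge2$,
$$
\varrho^2\ge\frac{\lambda_1}{(\lambda_j-\lambda_1)^2}\sum_{i\le j}(v_i^Ty)^2.\tag{16}
$$
The sum is the squared projection of $y$ on a uniformly random $j$-dimensional subspace. It exceeds $j/2$ outside an event of exponentially small probability.

The Marchenko–Pastur density vanishes like a square root at its lower edge, and $\lambda_1/m$ converges to that edge [12]. Each singular value is a 1-Lipschitz function of $X$. Gaussian concentration therefore gives $\lambda_1\ge n/C$ and $\lambda_j-\lambda_1\le C\eta^{2/3}n$ outside an exponentially unlikely event, with $C=C(\gamma)$.

The right side of (16) is then at least $\eta^{-1/3}/(2C^3)$, which exceeds $\varrho^2$ for a small fixed $\eta$. So $\mathbb E(\beta_0(L',s)-1)_+$ is exponentially small, uniformly in $s$. Apply (14) and the right-continuity of distribution functions. ∎

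## 7 Literature review

**Gaussian Comparison.** The interpolation method goes back to Slepian [2] and Gordon [3]. The convex Gaussian min-max theorem [4] and its extension to mixtures [5] derive tightness from convexity. Recent work treats matrix variables and training trajectories [13, 14, 15]. These results concern optimal values, optimizers or trajectories. Our starting point is the matching conditions of [1]. Appendix D of that paper allows uniqueness of the zero to fail on an event of small probability, whereas we allow any number of zeros.

**Local Invariants.** The equality case of our theory is essentially known. Taylor and Adler [16] showed that the expected Euler characteristic of a centered, unit-variance process depends only on its gradient covariance. Nicolaescu [17] showed that the expected signed zero count of a centered Gaussian section depends only on the metric and connection it induces, which are the data in (1). The Kac–Rice method has been applied to spin glasses [18], empirical risks [19, 20] and constraint satisfaction [21]. The device of placing a global indicator inside a Kac–Rice integral comes from the study of the maximum [11, 22].

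**Nonlocal Invariants.** For component counts and Betti numbers, known results include laws of large numbers [6], continuity of the planar Nazarov–Sodin constant in the spectral measure [23], and asymptotics at high levels [24]. The closest interpolation arguments are the covariance formulas of Beliaev, Muirhead and Rivera [25] and of Beliaev, McAuley and Muirhead [26]. They express covariances within one process through pivotal measures of both signs. To our knowledge, no earlier result orders the expected Betti numbers of two processes below the top degree, or orders their Nazarov–Sodin constants, by comparing kernels.

## 8 Concluding remarks

When zeros are unique, the matching conditions identify their law. When they are not, the same conditions together with a sign condition order the number of zeros and the topology of the landscape.

Some limitations remain. Our comparisons concern expectations, which can exceed typical values. The perturbation $\Gamma$ is eliminated only in the integrated statement (15). The pair (2) has a single sub-model, and the processes of [1] are matched only for causal matrices $A$, so Theorem 2 does not contain the dynamical theorem of that paper. Finally, we have not determined when the inequality in Corollary 1 is strict.

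## A Proof of Theorem 1(b)

*Variances and condition (S).* The case $k=d$ of (4), followed by a limit $s\uparrow0$, gives
$$
\mathbb P(\max(F+\mu)<0)\ge\mathbb P(\max(G+\mu)<0)
$$
for every smooth $\mu$. Fix $x\ne x'$. Take $\mu=\mu_0-\lambda\eta$, where $\mu_0(x)=-a$, $\mu_0(x')=-b$, and $\eta\ge0$ vanishes exactly at $x$ and $x'$. Letting $\lambda\to\infty$, compactness gives
$$
\mathbb P(F(x)<a,\ F(x')<b)\ge\mathbb P(G(x)<a,\ G(x')<b).
$$
Sending $b\to\infty$ with $a=\pm1$ shows that the variances agree. For $a=b=0$, each probability equals $\frac14+\frac1{2\pi}\arcsin(\text{correlation})$, so $K(x,x')\ge0$. If one of the variances vanishes, then $K(x,x')=0$.

*Gradient covariances.* By (3) for $k=d,d+1$, the expected Euler characteristics agree for every $\mu$. They still agree after adding $\langle U,\cdot\rangle$ and averaging over $U$. Replace $\mu$ by $\mu+t\eta$, for an arbitrary smooth $\eta$. Differentiate at $t=0$ by Lemma 4, and let $w\uparrow1$. It follows that
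$$
\mathbb E\sum_{x\in\mathcal C(H+\langle U,\cdot\rangle)}(-1)^{\operatorname{index}(x)}\eta(x)
$$
is the same for $H=F+\mu$ and $H=G+\mu$. By (9) with $\sigma=1$, so is the continuous function
$$
x\mapsto\mathbb E\int\det\nabla^2H^{x,\nu}(x)\,\varphi(u)\,d\nu.
$$
Fix $x$ and $a\in T_xM$, and take $\mu=\langle a,\cdot\rangle+\frac\lambda2\|\cdot-x\|^2$. The value at $x$ is a polynomial in $\lambda$. For $F$, its coefficient of $\lambda^d$ is $(2\pi)^{-d/2}\,\mathbb E\,e^{-\|\nabla F(x)+a\|^2/2}$. This is the centered Gaussian density with covariance $I+\operatorname{Cov}\nabla F(x)$, evaluated at $a$. Equality for all $a$ gives $\operatorname{Cov}\nabla F(x)=\operatorname{Cov}\nabla G(x)$. ∎

## B Proof of Theorem 2

Fix $\xi$. Let $p_\phi$ be the density of $\phi(\xi)$, and let $Y_\phi^b$ be the Jacobian of $\phi$ at $\xi$, conditioned on $\phi(\xi)=b$. By the Kac–Rice formula [11, Chapter 6], the measure $B\mapsto\mathbb EZ_B(\phi+\rho_0)$ has the continuous density
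$$
p_\phi(b)\,\mathbb E|\det(A+Y_\phi^b)|,\qquad b=-\rho_0(\xi),\quad A=\frac{\partial\rho_0}{\partial\xi}(\xi).\tag{17}
$$
Thus (i) says that (17) dominates its analogue for $\psi$, for all $\xi,b,A$.

*(ii) implies (i).* By (1), $p_\phi=p_\psi$ and $\mathbb EY_\phi^b=\mathbb EY_\psi^b$. The covariances of the two conditional Jacobians differ by
$$
S_{ia,jc}=\mathbb E[\partial_a\phi_i\,\partial_c\phi_j]-\mathbb E[\partial_a\psi_i\,\partial_c\psi_j].
$$
Differentiating $\mathbb E[\partial_a\phi_i\,\phi_j]=\mathbb E[\partial_a\psi_i\,\psi_j]$ in $\xi_c$ shows that $S$ is symmetric in $a,c$. The second derivatives $\partial^2\det Y/\partial Y_{ia}\partial Y_{jc}$ are antisymmetric in $a,c$. Hence the operator $\mathcal L=\sum S_{ia,jc}\,\partial^2/\partial Y_{ia}\partial Y_{jc}$ annihilates the determinant.

Let $\eta_\delta(x)=\sqrt{x^2+\delta^2}$. Writing $\operatorname{cof}Y$ for the cofactor matrix, we obtain
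$$
\mathcal L\,\eta_\delta(\det Y)=\eta_\delta''(\det Y)\;S[\operatorname{cof}Y,\operatorname{cof}Y].
$$
If $Y=\sum s_iu_iv_i^T$ is a singular value decomposition, then $\operatorname{cof}Y=\pm\sum\pi_iu_iv_i^T$ with $\pi_i=\prod_{j\ne i}s_j$. The diagonal terms of the quadratic form are nonnegative by (5). For $i\ne j$, we have $\pi_i\pi_j\le|\det Y|(1+\|Y\|)^N$. Therefore
$$
\mathcal L\,\eta_\delta(\det Y)\ge-C\,|\det Y|\,\eta''_\delta(\det Y)\,(1+\|Y\|)^N.\tag{18}
$$
Let $Y_t$ be Gaussian with the common mean of $Y_0=A+Y^b_\psi$ and $Y_1=A+Y^b_\phi$, and with linearly interpolated covariance. Gaussian integration by parts gives
$$
\mathbb E\,\eta_\delta(\det Y_1)-\mathbb E\,\eta_\delta(\det Y_0)=\frac12\int_0^1\mathbb E\,\mathcal L\,\eta_\delta(\det Y_t)\,dt.
$$
The function $|x|\eta_\delta''(x)$ is at most one and tends to zero pointwise as $\delta\to0$. By (18) and dominated convergence, $\mathbb E|\det Y_1|\ge\mathbb E|\det Y_0|$.

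*(i) implies (ii).* Take $A=\lambda A_0$ with $A_0$ invertible. As $\lambda\to\infty$, the expression (17) equals
$$
p_\phi(b)\,\lambda^N|\det A_0|\,\big(1+\lambda^{-1}\operatorname{Tr}(A_0^{-1}\mathbb EY_\phi^b)+O(\lambda^{-2})\big).
$$
The leading order gives $p_\phi\ge p_\psi$ everywhere, so these probability densities are equal. The next order, applied to $\pm A_0$, gives $\mathbb EY_\phi^b=\mathbb EY_\psi^b$ for all $b$. These two facts are equivalent to (1).

Now let $u,v$ be unit vectors. Choose $A_0$ of rank $N-1$ with $\operatorname{cof}A_0=\pm uv^T$, and take $b=0$. The terms of order $\lambda^{N-1}$ give $\mathbb E|u^TY_\phi^0v|\ge\mathbb E|u^TY_\psi^0v|$. Both variables are centered Gaussian, so their variances are ordered. By (1), the conditioning removes the same amount from each variance, and (5) follows. ∎

## C Elimination of the Dual Variable

**Lemma 5.** *Let $T$ be a compact manifold, possibly with boundary, and let $m\ge\dim T+2$. Let $p:T\to\mathbb R^m\setminus\{0\}$ and $c:T\to\mathbb R$ be smooth, and put $f(\theta,\omega)=\omega^Tp(\theta)+c(\theta)$ on $T\times S^{m-1}$. If $s$ is regular for $f$ and for $c\pm\|p\|$, then*
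$$
\beta_{k+m-1}(f,s)=\beta_k(c+\|p\|,s)\qquad\text{for all }k\ge0.
$$

*Proof.* Write $E=\{f\le s\}$ and $T_\pm=\{c\pm\|p\|\le s\}$. These are compact manifolds with corners. Since the coefficients form a field, we may work in cohomology.

The set $E$ projects onto $T_-$, and the projection has the section $\Sigma=\{(\theta,-p(\theta)/\|p(\theta)\|):\theta\in T_-\}$. Thus $\Sigma$ is a retract of $E$, and
$$
H^j(E)\cong H_c^j(E\setminus\Sigma)\oplus H^j(T_-),
$$
where $H_c$ denotes cohomology with compact supports. The last summand vanishes for $j\ge m-1>\dim T$.

Let $W$ be the closed subset of $E\setminus\Sigma$ lying over $T_+$. Its fibers are spheres with one point removed. Stereographic projection identifies $W$ with the vector bundle $p^\perp$ over $T_+$, which is orientable of rank $m-1$. The Thom isomorphism gives $H_c^j(W)\cong H^{j-m+1}(T_+)$.

The rest of $E\setminus\Sigma$ lies over $\{c-\|p\|<s<c+\|p\|\}$. Its fibers are closed spherical caps with their centers removed. In polar coordinates it is homeomorphic to $Y\times(0,1]$, where $Y$ is the unit sphere bundle of $p^\perp$ over that set. Its compactly supported cohomology therefore vanishes. The long exact sequence for the closed subset $W$ gives $H_c^j(E\setminus\Sigma)\cong H_c^j(W)$. Taking $j=k+m-1$ completes the proof. ∎
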